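# Choosing the Support: Sharp Restoration Exponents for Orthogonal Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarted tangent orthogonal finetuning builds a rotation of $\mathbb R^d$ from polar factors of matrices $I+S$, one per restoration, with $S$ in a fixed linear space of skew-symmetric matrices called the support. We determine how few restorations any support can use. Fix $\delta>0$, allow $p$ trainable parameters with $d^\delta\le p\le d^{2-\delta}$, and require $\|S\|_2\le\tau\le1$. Up to a factor $d^{o(1)}$, the best support reaches every rotation in $\max\{d^2/p,\,L_*/\tau\}$ restorations, for an explicit length $L_*$. For $p\ge d^{2/5}$, we have $L_*=(d^2/p)^{3/4}$. Below this threshold, the exponent of $L_*$ changes slope at $p=d^{2/11},d^{2/19},\dots$. The lower bound holds for every support, even for approximating most rotations to constant accuracy. The upper bound is exact and uses an explicit support. We also show that, in any support, a run of length $L\ge1$ can be reproduced to a small accuracy $\epsilon$ with $O(L^{4/3}\epsilon^{-2/3}\log^{1/3}d)$ restorations. Both exponents are optimal, whereas choosing only the restoration times takes $\Theta(L^2/\epsilon)$ restorations in the worst case.

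## 1 Introduction

Orthogonal finetuning multiplies a pretrained weight by a learned rotation (Qiu et al., 2023). In Restarted Tangent Orthogonal Finetuning (RTOFT), Zhao et al. (2026) train the cheaper matrix $I+S$ with a skew-symmetric $S$. Once the drift $\|S\|_2$ reaches a tolerance $\tau$, their drift trigger merges the polar factor of $I+S$ into the weight and resets $S$. They bound the number of these restorations by $L/\tau$, where $L$ is the total update length (their Proposition 8). They also describe the rotations that block-diagonal matrices can reach (their Proposition 15), and note that the method works with any fixed linear space of skew-symmetric matrices.

A space that is not closed under commutators can reach much more than its dimension suggests. We therefore ask *how few restorations suffice to reach every rotation when the space is chosen as well as possible*.

Each restoration supplies $p$ numbers, so on the order of $d^2/p$ restorations are necessary. One might expect $d^2/(p\tau)$ at tolerance $\tau$, since a move of unit size takes about $1/\tau$ restorations. This guess is too large by a power of $d$ when $\tau$ is small. Short loops produce commutators, and many small commutators in nearly orthogonal directions can add up to an arbitrary rotation.

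Our contributions are the following.

- **A lower bound for every support.** For $d^\delta\le p\le d^{2-\delta}$ and $\tau\le1$, most rotations need $d^{-o(1)}\max\{d^2/p,L_*/\tau\}$ restorations to be approximated within $1/4$, whatever the optimizer and the schedule (Theorem 3(i)).
- **A support that attains it.** In the same range, an explicit support reaches every rotation exactly with $d^{o(1)}\max\{d^2/p,L_*/\tau\}$ restorations, all fired by the drift trigger (Theorem 3(ii)). Thus $L_*$ is also the optimal control time of the rotation group with $p$ bounded controls, up to a factor $d^{o(1)}$ (Corollary 4).
- **The cost of reproducing a run.** For $L\ge1$ and small $\epsilon$, the best restoration times need $\Theta(L^2/\epsilon)$ restorations in the worst case. Random corrections from the same support reduce this to $O(L^{4/3}\epsilon^{-2/3}\log^{1/3}d)$, and neither exponent can be lowered (Section 3).

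The results are asymptotic and assume exact arithmetic. The upper bounds show that suitable updates exist, and we do not claim that a gradient method finds them.

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm, ${\rm Skew}(d)$ for the real skew-symmetric matrices, and $\mathcal{SO}(d)\subset\mathcal O(d)$ for the rotation and orthogonal groups. For $S\in{\rm Skew}(d)$, let
$$\Phi(S)={\rm polar}(I+S)=(I+S)(I-S^2)^{-1/2}.$$
An eigenvalue $i\theta$ of $S$ becomes $e^{i\arctan\theta}$, so $\Phi(-S)=\Phi(S)^{-1}$. For $\|S\|<1$, including complex $S$, we have $\Phi(S)=\exp(S+S^3/3+S^5/5+\cdots)$.

A *support* is a linear subspace $\mathcal S\subseteq{\rm Skew}(d)$. A *run* with $N$ restorations is a sequence of *factors* $S_1,\dots,S_N\in\mathcal S$ of norm at most one. Its *output* is $\Phi(S_1)\cdots\Phi(S_N)$, and its *length* is $\sum_i\|S_i\|$. It is a *$\tau$-run* if every factor has norm at most $\tau$.

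With tolerance $\tau\le1/2$ and updates of norm at most $\tau$, the drift trigger produces a $2\tau$-run. Conversely, the trigger produces any run whose factors all have norm exactly $\tau$, if the updates move $S$ along the segment from $0$ to each factor in turn.

## 3 Restorations Needed to Reproduce a Run

### 3.1 Choosing the Restoration Times

Fix updates $\Delta_1,\Delta_2,\dots$ of norm at most one, as in Proposition 7 of Zhao et al. (2026). Restoring after every step gives the *reference output* $\prod_i\Phi(\Delta_i)$. A *schedule* splits the updates into consecutive groups and restores once per group, with the sum of the group as the factor.

**Proposition 1 (Limit of scheduling).** *Let $L\ge1$, and let $\epsilon>0$ be smaller than an absolute constant. For any updates of total length at most $L$, some schedule with $O(L^2/\epsilon)$ restorations ends within $\epsilon$ of the reference output. For some such updates in ${\rm Skew}(3)$, every schedule that does so has $\Omega(L^2/\epsilon)$ restorations.*

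### 3.2 Adding Random Corrections

A schedule loses the commutators inside each group, and these losses can all point in one direction. We append a short random loop to each group, chosen so that its mean equals the loss through third order. The remaining errors then accumulate like a martingale.

**Theorem 2 (Reproducing a run).** *Let $L\ge1$, $0<\epsilon\le1/5$, and $H=L^{4/3}\epsilon^{-2/3}$.*

*(i) In any support and any dimension $d\ge2$, the output of a run of length at most $L$ is within $\epsilon$ of the output of a run in the same support with length $O(L)$ and $O(H\log^{1/3}d)$ restorations.*

*(ii) Let $\delta\in(0,1)$, and let $H$ be sufficiently large in terms of $\delta$. For some $d\le H$, there are a support and a run of length at most $L$ whose output cannot be approximated within $\epsilon$ by a run in that support with fewer than $H^{1-\delta}$ restorations.*

The bound in (i) does not depend on the number of parameters or the number of original steps. The example in (ii) comes from the next section. All proofs are in Appendix B.

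## 4 The Digit Support

For $d\ge8$, let $n=2^\nu$ satisfy $4n\le d<8n$. The real Pauli matrices $P_w$, $0\le w<n^2$, are the $\nu$-fold tensor products of
$$\begin{pmatrix}0&1\\1&0\end{pmatrix}^{x}\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{z},$$
with the bits $x,z$ read from the binary expansion of $w$. They are orthogonal and satisfy $P_w^\top=\pm P_w$ and $P_vP_w=\pm P_{v\oplus w}$, where $\oplus$ is bitwise addition. The matrices $P_w/\sqrt n$ form an orthonormal basis of $\mathbb R^{n\times n}$.

A *frame* consists of three disjoint blocks of $n$ coordinates and two further coordinates. For distinct $a,b\in\{1,2,3\}$, let $\iota_{ab}(C)\in{\rm Skew}(d)$ have $C$ in block $(a,b)$, $-C^\top$ in block $(b,a)$, and zeros elsewhere. Let $E$ be a skew-symmetric matrix of norm one on the two further coordinates. If $\{a,b,c\}=\{1,2,3\}$, $P$ is orthogonal, and $X=\iota_{ac}(P)$, then block multiplication gives
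$$e^{\phi X}\,\iota_{cb}(C)\,e^{-\phi X}=\cos\phi\;\iota_{cb}(C)+\sin\phi\;\iota_{ab}(PC).\tag{1}$$

Let $q$ be a power of two with $2\le q<n^2$. Let $\mathcal D$ consist of the integers in $[0,n^2)$ with at most one nonzero digit in base $q$. The support of a frame is spanned by $E$ and the matrices $\iota_{ab}(P_w)$ with $w\in\mathcal D$. Its dimension is at most $3|\mathcal D|+1$, and $|\mathcal D|\le2\nu q$.

To choose the frames, number the coordinates in binary. For each bit position, split the coordinates with bit $0$ into at most eight parts of size at most $n$, and do the same for bit $1$. For each pair of parts, one of each kind, take a frame whose first and third blocks contain them. This gives $g\le64\lceil\log_2d\rceil$ frames. The *digit support* is the sum of their supports and has dimension $O(q\log^2d)$.

Informally, the lowest digit of $w$ is available directly, and (1) attaches the other digits one at a time. Low digits change often and use small angles, whereas high digits change rarely and can afford large ones. With two digits, a typical target splits into $K\approx d^2/p$ pieces of norm about $K^{-1/2}$. Each piece is a commutator of two moves of size $K^{-1/4}$, so the total length is about $K^{3/4}$.

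## 5 Bounds on the Number of Restorations

For $2\le p<d^2$, let $\tau_*=\tau_*(d,p)$ be the unique solution in $(0,1)$ of
$$\tau_*\prod_{j\ge0}\min\{1,\tau_*p^j\}=\frac{\sqrt p}{d}.\tag{2}$$
The left side equals $\min_{k\ge1}\tau_*^{k+1}p^{k(k-1)/2}$, so
$$\tau_*=\max_{k\ge1}\Big(\frac{\sqrt p}{d}\,p^{-k(k-1)/2}\Big)^{1/(k+1)}.\tag{3}$$
The maximum is attained at the least $k$ with $\tau_*p^k\ge1$. We set
$$L_*=\frac{d^2}{p}\,\tau_*,\qquad N_*=\max\Big\{\frac{d^2}{p},\frac{L_*}{\tau}\Big\}.$$

**Theorem 3 (The best support).** *Fix $\delta\in(0,1)$, and let $d$ be sufficiently large in terms of $\delta$. Let $p$ be an integer with $d^\delta\le p\le d^{2-\delta}$, and let $0<\tau\le1$.*

*(i) In every support of dimension at most $p$, the rotations within $1/4$ of the output of a $\tau$-run with at most $d^{-\delta}N_*$ restorations have Haar measure at most $e^{-cd^2}$, where $c>0$ is an absolute constant.*

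*(ii) In a digit support of dimension at most $p$ that does not depend on $\tau$, every rotation is the output of a run with at most $d^{\delta}N_*$ factors, all of norm exactly $\tau$.*

Theorem 3 determines the exponent for every fixed $\alpha=\log_dp\in(0,2)$. The $k$-th term of (3) is the largest when $2/(k^2+3k+1)\le\alpha\le2/(k^2+k-1)$, so the exponent has infinitely many linear pieces. The first three are given below.

| Range of $\alpha$ | $\log_dL_*$ | $\log_d\tau_*$ |
|---|---|---|
| $2/5\le\alpha<2$ | $3(2-\alpha)/4$ | $-(2-\alpha)/4$ |
| $2/11\le\alpha\le2/5$ | $(10-7\alpha)/6$ | $-(2+\alpha)/6$ |
| $2/19\le\alpha\le2/11$ | $(14-13\alpha)/8$ | $-(2+5\alpha)/8$ |

For example, a block-diagonal adapter with a fixed block size has $p=\Theta(d)$. The best support with that budget needs $d^{1+o(1)}+d^{3/4+o(1)}/\tau$ restorations. Its tolerance can therefore be tightened from a constant to $d^{-1/4}$, and no further, without changing the exponent of the count.

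Letting $\tau\to0$ removes the restorations from the statement. The *control time* of $\mathcal S$ is the infimum of the times $L$ such that every rotation equals $R(L)$ for some solution of $\dot R=RS(u)$, $R(0)=I$, with measurable $S(u)\in\mathcal S$ and $\|S(u)\|\le1$.

**Corollary 4 (Optimal control time).** *Under the assumptions of Theorem 3, every support of dimension at most $p$ has control time at least $d^{-\delta}L_*$, and one of them has control time at most $d^{\delta}L_*$.*

## 6 Related Work

Li et al. (2026) identify the groups that block-orthogonal adapters generate under repeated merging. Zhao et al. (2026) compare the trigger with other schedules and bound the error of one gradient-descent cycle by $O(\tau^2)$ (their Lemma 10). Our results optimize over the support and the factors as well as the schedule.

In quantum control, Lloyd and Montangero (2014) bound the control time when the bandwidth is limited. Lloyd and Maity (2019) argue from genericity conjectures that $O(d^2)$ alternations of two generators suffice. For unlimited bandwidth, Poulin et al. (2011) discretize an evolution with a number of steps quadratic in its duration, which by counting gives exponent $1/2$ in $d^2/p$. Improving on Brown (2023), Fang (2026) proves a lower bound of order $(d^2/p)^{2/3}$ for two-local Pauli controls on the projective unitary group, in the normalized Frobenius norm. Corollary 4 concerns $\mathcal{SO}(d)$ and the spectral norm, where it gives exponent at least $3/4$ for every support. We know of no earlier matching bounds for the best $p$ controls.

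Several ingredients of the proofs are established. Random product formulas and their martingale analysis are due to Campbell (2019) and Chen et al. (2021). Random corrections that cancel a product-formula error in the mean appear in Cho et al. (2024), Mineh et al. (2025), and Kim and García-Pintos (2026), the last with group commutators. Theorem 2 applies this idea to arbitrary update sequences and proves the resulting exponents optimal. The lower bound combines the tensor algebra of rough paths (Lyons, 1998) with Maurey's sampling argument (Pisier, 1981). The construction uses balanced commutators as in the Solovay–Kitaev algorithm (Dawson and Nielsen, 2006), order raising in the manner of Suzuki (1990), and a Gaussian comparison from Marcus and Pisier (1981).

## 7 Conclusion

For polynomial parameter budgets, two quantities determine the exponent of the fewest restorations that reach every rotation: the parameter count $d^2/p$ and the length $L_*$. No support, optimizer, or schedule improves on this exponent, and the digit support attains it under the drift trigger. Reproducing a given run has the sharp exponent $4/3$ in its length, compared with $2$ for scheduling alone. It remains open whether the factors $d^{o(1)}$ can be made constant, and whether training can find such short runs.

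## A Auxiliary Results

### A.1 Concentration and Nets

We use four standard facts.

**(F1) Matrix martingales** (Tropp, 2012, Theorem 7.1, applied to the symmetric dilation). If $Z_1,\dots,Z_T$ are $d\times d$ martingale differences with $\|Z_i\|\le a$, then $\Pr(\|\sum Z_i\|\ge u)\le2d\,e^{-u^2/(8Ta^2)}$.

**(F2) Gaussian series** (Tropp, 2012, Corollary 4.2). For fixed $n\times n$ matrices $A_i$ with $\sum\|A_i\|^2\le v$ and independent standard Gaussians $\gamma_i$, we have $\Pr(\|\sum\gamma_iA_i\|\ge u)\le2n\,e^{-u^2/(2v)}$.

**(F3) Small balls.** For $n\ge3$, the elements of $\mathcal{SO}(n)$ or $\mathcal O(n)$ within $1/2$ of a given matrix have Haar measure at most $e^{-c_0n^2}$, with $c_0>0$ absolute. Indeed, two such elements satisfy $\|R_0^\top R-I\|\le1$, so $R_0^\top R$ is a rotation with trace at least $n/2$. On $\mathcal{SO}(n)$, a function with Frobenius Lipschitz constant $\kappa$ exceeds its mean by $u$ with probability at most $e^{-(n-2)u^2/(24\kappa^2)}$ (Meckes, 2019, Theorem 5.17). The trace has mean zero and $\kappa=\sqrt n$.

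**(F4) Nets.** For $\eta\le1$, every $\eta$-separated subset of the unit ball of a $p$-dimensional normed space has at most $(3/\eta)^p$ points. Hence the outputs of runs with at most $N$ factors in a support of dimension $p$ have an $\eta$-net of size $(3N\sqrt d/\eta)^{Np}$. Here we use that $\Phi$ is $1$-Lipschitz in the Frobenius norm, as it applies a $1$-Lipschitz scalar function to normal matrices.

### A.2 Two Lemmas on Products

A *dyadic interval* is a set of integers of the form $[s2^\ell,(s+1)2^\ell)$.

**Lemma 5 (Products with cancellation).** *Let $T$ be a power of two and $\sigma(1+2\log_2T)\le1$. Suppose that complex matrices $B_i,F_i$, $0\le i<T$, satisfy $\|F_i-I-B_i\|\le\sigma^2/T$ and $\|\sum_{i\in J}B_i\|\le\sigma\sqrt{|J|/T}$ for every dyadic $J\subseteq[0,T)$. Then $\|F_0\cdots F_{T-1}-I\|\le2\sigma$.*

*Proof.* Let $F_J$ be the ordered product and $B_J$ the sum over $J$. We show by induction that, for $|J|=2^\ell$,
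$$\|F_J-I-B_J\|\le(1+2\ell)\sigma^2|J|/T.$$
This bound implies $\|F_J-I\|\le2\sigma\sqrt{|J|/T}$, and it holds for $\ell=0$ by assumption. If $J$ has halves $J'$ and $J''$, its remainder is the sum of their remainders and $(F_{J'}-I)(F_{J''}-I)$. The last term has norm at most $2\sigma^2|J|/T$. ∎

**Lemma 6 (Raising the order).** *For each integer $r\ge2$, there are $u_1,\dots,u_m\in[-1,1]$ and signs $s_1,\dots,s_m$ with the following property. If a matrix function $W$ is holomorphic on the closed unit disc, with $W(0)=I$ and $\|W-I\|\le1/2$, then*
$$\Big\|\prod_{i=1}^mW(u_it)^{s_i}-e^{tW'(0)}\Big\|\le(2^m+2)|t|^r\qquad(|t|\le1).$$

*Proof.* We have $\|W^{\pm1}\|\le2$ and $\|W'(0)\|\le1/2$, so the difference is bounded by $2^m+2$ on the disc. By the Schwarz lemma, it suffices to make it vanish to order $r$ at zero. For $r=2$, take $W$ itself.

Let $B=W'(0)$, and suppose that a product $V$ has order $r$. Then $V(t)=\exp(tB+t^rZ+O(t^{r+1}))$ for some $Z$. With $u=1/(2-2^r)$, the Baker–Campbell–Hausdorff formula gives
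$$V(2ut)\,V(ut)^{-2^r}=\exp\big(tB+O(t^{r+1})\big),$$
because the terms in $Z$ cancel and all commutator terms are $O(t^{r+1})$. Since $|2u|\le1$, this product has the required form. ∎

## B Proofs

### B.1 Proof of Proposition 1

Given $h\le1$, isolate the updates of norm above $h/2$, and cut the remaining stretches greedily into segments of length at most $h$. There are $O(L/h)$ pieces. A segment with sum $\Sigma$ has reference output $\Phi(\Sigma)+O(h^2)$. Errors add over products of orthogonal matrices, so restoring after each piece gives error $O(Lh)$. Taking $h$ to be a small multiple of $\epsilon/L$ proves the first claim.

For the second, take $X,Y\in{\rm Skew}(3)$ with $\|X\|=\|Y\|=\|[X,Y]\|=1$. Repeat the updates $hX,hY,-hX,-hY$ a total of $m=\lceil L^2/(128\epsilon)\rceil$ times, where $h=L/(4m)$. For $\epsilon\le1/128$, we have $4\epsilon\le mh^2\le8\epsilon$ and $h\le32\epsilon$. The reference output is $\exp(mh^2[X,Y])+O(mh^3)$, which is at least $mh^2/2$ away from $I$ when $\epsilon$ is small.

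Consider a schedule with $M$ restorations. Let $Z_0=0,Z_1,\dots,Z_M=0$ be the partial sums of the updates at these times. Since $\|Z_i\|\le2h$,
$$\Phi(Z_i-Z_{i-1})=e^{-Z_{i-1}}e^{Z_i}+O(h^2).$$
The main terms telescope, so the output is $I+O(Mh^2)$. To be within $\epsilon$ of the reference output, it must be at least $mh^2/4$ away from $I$. Hence $M=\Omega(m)$. ∎

### B.2 Proof of Theorem 2(i)

Let $h=c_1(\epsilon^2/(L\log2d))^{1/3}$ for a small absolute constant $c_1$. Cut the run into $T=O(L/h)$ pieces as in Appendix B.1, and keep the isolated factors unchanged.

Consider a segment $S_1,\dots,S_m$ with sum $\Sigma$ and output $U$, and put $S_0=-\Sigma$. With indices from $0$ to $m$, the Baker–Campbell–Hausdorff formula gives
$$\Phi(\Sigma)^{-1}U=I+\frac12\sum_{i<j}[S_i,S_j]+\sum_{i,j,l}c_{ijl}[S_i,[S_j,S_l]]+\frac13\sum_iS_i^3+O(h^4).\tag{4}$$
The constants are independent of $m$. Indeed, the series of $\log\prod e^{A_i}$ is majorized by $-\log(2-e^x)$ at $x=\sum\|A_i\|$, and here $A_i=S_i+S_i^3/3+\cdots$ and $x=O(h)$. The coefficient of a word of length three depends only on the order pattern of its indices. The Dynkin–Specht–Wever formula therefore gives $c_{ijl}=O(1)$.

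Write $(A,B)=ABA^{-1}B^{-1}$. For $X,Y,Z\in\mathcal S$ of norm $O(h)$,
$$\begin{aligned}
(\Phi(X),\Phi(Y))\,(\Phi(-X),\Phi(-Y))&=I+2[X,Y]+O(h^4),\\
(\Phi(X),(\Phi(Y),\Phi(Z)))&=I+[X,[Y,Z]]+O(h^4),\\
\Phi(2X)\,\Phi(-X)^2&=I+2X^3+O(h^4).
\end{aligned}$$
In the first line, the cubic terms of the two commutators have opposite signs. The second follows from $(A,B)-I=[A-I,B-I]A^{-1}B^{-1}$, and the third from the series of $\log\Phi$.

Since $\sum_{i\ge0}\|S_i\|\le2h$, the three sums in (4) are convex combinations of matrices $2[X,Y]$, $[X,[Y,Z]]$, and $2X^3$, respectively, with arguments in $\mathcal S$ of norm $O(h)$. Sample one term from each combination, and let $V$ be $\Phi(\Sigma)$ times the three corresponding loops. Then $V$ is the output of $1+8+10+3=22$ factors of norm $O(h)$, and
$$\|V-U\|=O(h^2),\qquad\|\mathbb EV-U\|=O(h^4).$$

Sample independently for all pieces, with $V=U$ for an isolated factor. We have
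$$V_1\cdots V_T-U_1\cdots U_T=\sum_iV_1\cdots V_{i-1}(V_i-U_i)U_{i+1}\cdots U_T.$$
Replacing $V_i-U_i$ by $V_i-\mathbb EV_i$ changes the sum by $O(Th^4)$ and leaves martingale differences of norm $O(h^2)$. By (F1), some outcome has error
$$O\big(h^2\sqrt{T\log2d}+Th^4\big)=O\big(\sqrt{Lh^3\log2d}+Lh^3\big)\le\epsilon.$$
It has $O(L/h)=O(H\log^{1/3}d)$ factors and length $O(L)$. ∎

### B.3 Proof of Theorem 3(i)

From here on, implied constants may depend on $\delta$, and $d$ is large in terms of $\delta$. We show that all the outputs lie within $1/4$ of a set of $\exp(O(d^{2-\delta}\log^2d))$ matrices. The claim then follows from (F3).

Put $K=d^{2-\delta}/p\ge1$ and $h=\tau_*/4$. If $\tau\ge h$, the runs have at most $4K$ factors, and (F4) gives the set. Assume that $\tau<h$. Grouping $\lfloor h/\tau\rfloor$ factors at a time divides a run into at most $9K$ segments of length at most $h$.

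Let $k$ be the least integer with $\tau_*p^k\ge1$, and let $m=p^{k-1}$. By (2),
$$\tau_*m<1,\qquad\tau_*^{k+1}p^{k(k-1)/2}=\frac{\sqrt p}{d}\le\tau_*^2.\tag{5}$$
Hence $m^4<d^2/p$, so $m<d$ and $k=O(1)$. Also $m\le K$: this is clear for $k=1$, and for $k\ge2$ it follows from $m^3\ge d^\delta$. Pad the run with zeros to obtain $T$ *stretches* of $m$ segments each, where $T$ is a power of two and $Tm\le18K$.

**Lemma 7 (Description of a stretch).** *Let $\omega=3^k\sqrt p/d$. There is a set $\mathcal N$ of $\exp(O(mp\log^2d))$ matrices such that, for the output $U$ of any stretch, some random element of $\mathcal N$ has the form*
$$\widehat U=U+\sum_{l=1}^m\xi_l+O(d^{-4}),$$
*where the $\xi_l$ are independent, have mean zero, and satisfy $\|\xi_l\|\le2\omega$.*

*Proof.* We lift the stretch to tensors, record its low-degree terms at $k$ scales, and sample the rest.

*Lifting.* Equip $\mathcal S^{\otimes\ell}$ with the projective norm $\|\cdot\|_\pi$. Its unit ball is the convex hull of the tensors $X_1\otimes\cdots\otimes X_\ell$ with $\|X_i\|\le1$. For a tensor series $x=\sum_\ell x^{(\ell)}$ and $0<s\le1$, let
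$$|x|_s=\sum_{\ell\ge0}s^{-\ell}\|x^{(\ell)}\|_\pi.$$
This norm is submultiplicative. The map ${\rm ev}$ that replaces tensor products by matrix products is multiplicative, and $\|{\rm ev}\,x\|\le|x|_s$. If $x$ has no terms of degree below $\ell$, then
$$|x|_{s'}\le(s/s')^\ell|x|_s\qquad(s\le s').\tag{6}$$

The Taylor coefficients $c_\ell$ of $(1+z)/\sqrt{1-z^2}$ lie in $[0,1]$, and $c_0=1$. Lift a factor $S$ to $\sum c_\ell S^{\otimes\ell}$, and lift consecutive factors to the product of their lifts. If they have length $L'\le s/2$, their lift satisfies
$$|x|_s\le\prod_i(1-\|S_i\|/s)^{-1}\le e^{2L'/s}.$$

*Recording.* Arrange the $m$ segments as the leaves of a $p$-ary tree of height $k-1$. Put $s_j=2hp^j$, which is at most $1/2$ for $j\le k-1$, and $\beta_j=3^{j+1}p^{-j(j+1)/2}\le3$. For each node of height $j$ with lift $x$, we construct a tensor polynomial $y$ such that
$$x-y\text{ has no terms of degree below }j+2,\qquad|x-y|_{s_j}\le\beta_j.\tag{7}$$
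At a leaf, record $z=x^{(1)}$ and let $y=1+z$. Then (7) holds because $|x|_{s_0}\le e$.

At height $j\ge1$, let the children have the pairs $(x_i,y_i)$. We have $|x_i|_{s_j}\le e^{1/p}$, and (6) gives $|x_i-y_i|_{s_j}\le p^{-j-1}\beta_{j-1}\le3/p^2$. Any product of at most $p$ of the $x_i$ and $y_i$ thus has norm at most $e^{1+3/p}\le3$. By telescoping,
$$|x-y_1\cdots y_p|_{s_j}\le3p\cdot p^{-j-1}\beta_{j-1}=\beta_j,$$
and this difference has no terms of degree below $j+1$. Record its component $z$ of degree $j+1$, and let $y=y_1\cdots y_p+z$. Removing a component does not increase the norm, so (7) holds.

There are $p^{k-1-j}$ nodes of height $j$, and each records a tensor in a space of dimension at most $p^{j+1}$. The records therefore have total dimension at most $kmp$, and each has projective norm at most $3$. Suppose that the records of two stretches differ by at most $\eta$ at every node. The same telescoping shows that their matrices ${\rm ev}\,y$ at height $j$ differ by at most $(4p)^j\eta$. Take a maximal $4^{-k}d^{-5}$-separated set among the records that occur. By (F4), it yields a $d^{-4}$-net of size $\exp(O(mp\log d))$ for the matrices ${\rm ev}\,y$ at the root.

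*Sampling.* At the root, ${\rm ev}\,x=U$, and (5)–(7) give
$$|x-y|_1\le(\tau_*p^{k-1})^{k+1}\,3^kp^{-k(k-1)/2}=m\omega\le3^k.$$
Since $s_{k-1}\le1/2$, the terms of $x-y$ of degree above $\ell_0=\lceil4\log_2d\rceil$ contribute $O(d^{-4})$ to this norm. Call a matrix an *atom* if it is a product of between one and $\ell_0$ elements of the unit ball of $\mathcal S$. By the definition of the projective norm, there is a random atom $A$ with
$$U={\rm ev}\,y+m\omega\,\mathbb EA+O(d^{-4}).$$
The atoms have a $d^{-4}$-net of size $\exp(O(p\log^2d))$. Draw independent copies $A_1,\dots,A_m$ of $A$. Obtain $\widehat U$ from ${\rm ev}\,y+\omega\sum_lA_l$ by rounding ${\rm ev}\,y$ and each $A_l$ to their nets. The lemma holds with $\xi_l=\omega(A_l-\mathbb EA)$. ∎

Apply Lemma 7 independently to the stretches, whose outputs are $U_1,\dots,U_T$. Let $R_i=U_1\cdots U_i$, $R_0=I$, and
$$F_i=R_{i-1}\widehat U_iR_i^{-1}=I+B_i+O(d^{-4}),$$
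where $B_i$ is a sum of $m$ independent mean-zero matrices of norm at most $2\omega$. Put $\sigma=d^{-\delta/4}$. Since $\omega^2mT=O(d^{-\delta})$, (F1) gives, for each interval $J$,
$$\Pr\Big(\Big\|\sum_{i\in J}B_i\Big\|\ge\sigma\sqrt{|J|/T}\Big)\le2d\exp\Big(-\frac{\sigma^2}{32\,\omega^2mT}\Big)\le2d\,e^{-\Omega(d^{\delta/2})}.$$
As $T\le18d^2$, some outcome avoids all these events, and the terms $O(d^{-4})$ are smaller than $\sigma^2/T$. Lemma 5 then gives
$$\|\widehat U_1\cdots\widehat U_T-R_T\|=\|F_1\cdots F_T-I\|\le2\sigma\le1/4.$$
There are at most $|\mathcal N|^T=\exp(O(d^{2-\delta}\log^2d))$ such products. ∎

### B.4 Proof of Theorem 3(ii)

For $C=\sum_wc_wP_w$ and a dyadic $J\subseteq[0,n^2)$, let $C_J=\sum_{w\in J}c_wP_w$. We measure how evenly $C$ is spread over the basis by the norm
$$f(C)=\max_J\frac{\|C_J\|}{\sqrt{|J|}}.$$
By Cauchy–Schwarz, $f(C)\le\|C\|_F/\sqrt n\le\|C\|$.

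**Lemma 8 (Evenly spread factors).** *There is $\lambda=O(\sqrt{\log n})$, with $\lambda\ge1$, such that $\mathbb Ef(U)\le\lambda/(2n)$ for a Haar matrix $U\in\mathcal O(n)$. Moreover, every $C$ with $\|C\|\le1$ equals $UC'$ for some orthogonal $U$ with $f(U),f(C')\le\lambda/n$.*

*Proof.* A standard Gaussian matrix is $G=\sum_w\gamma_wP_w/\sqrt n$. By (F2) and a union bound over fewer than $2n^2$ intervals, $\mathbb Ef(G)=O(\sqrt{(\log n)/n})$.

In the polar decomposition $G=U|G|$, the factor $U$ is Haar and independent of $|G|$, and $\mathbb E|G|=\mu I$ for some $\mu>0$. Since $\mathbb E\,{\rm tr}|G|^2=n^2$ and $\mathbb E\,{\rm tr}|G|^4=n^2(2n+1)$, Hölder's inequality gives $\mu\ge\sqrt{n/3}$. Jensen's inequality gives $\mu\,\mathbb Ef(U)\le\mathbb Ef(G)$, which proves the first claim.

A matrix with $\|C\|\le1$ is a convex combination of orthogonal matrices, so $\mathbb Ef(U^\top C)\le\mathbb Ef(U)$. Hence $f(U)+f(U^\top C)\le\lambda/n$ for some $U$. ∎

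Set $t=d^{-\delta/8}$. We always apply Lemma 6 at this $t$ with $r=\lceil240/\delta\rceil$, so its product has $O(1)$ terms and error $O(d^{-30})$.

Suppose that $q\ge d^{\delta/2}$. Let $Q_j=\min\{q^{j+1},n^2\}$, and let $D=O(1)$ be the least $j$ with $Q_j=n^2$. Let $\mathcal V_j$ be the span of the $P_w$ with $w<Q_j$. For $h\in(0,1]$, put
$$\phi_j=\min\{1,hq^j\},\qquad\rho_j=\frac h{\sqrt q}\,\phi_0\cdots\phi_{j-1}.$$

**Lemma 9 (Attaching digits).** *Suppose that $\rho_j\sqrt{Q_j}\le1$ for all $j\le D$. Let $j\le D$, $a\ne b$, and $C\in\mathcal V_j$ with $f(C)\le t^2\rho_j$. Then $\exp\iota_{ab}(C)$ is within $O(Q_jd^{-30})$ of the output of a $\tau$-run with $O\big((Q_j/q)(1+h/\tau)\big)$ factors. The factors lie in the support of the frame, act only on its three blocks, and depend continuously on $C$.*

*Proof.* For $j=0$, the matrix $Y=\iota_{ab}(C)$ lies in the support, and $\|Y\|\le t^2h$. Let $M=\lceil h/\tau\rceil$, and apply Lemma 6 to $W(z)=\Phi(zY/(tM))^M$. Here $\|W-I\|=O(t)$ and $W'(0)=Y/t$. The resulting product has $O(M)$ factors of norm at most $\tau$.

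Assume the claim for some $j<D$, and let $C\in\mathcal V_{j+1}$ satisfy $f(C)\le t^2\rho_{j+1}$. With $T=Q_{j+1}/Q_j$, write
$$C=\sum_{s<T}P_{sQ_j}C_s,\qquad C_s\in\mathcal V_j.$$
We have $sQ_j\in\mathcal D$. For every dyadic $J\subseteq[0,Q_j)$, we also have $P_{sQ_j}(C_s)_J=C_{sQ_j+J}$, so $f(C_s)\le f(C)$.

We first separate the $T$ summands. Let $B_s=\iota_{ab}(P_{sQ_j}C_s)$. For every dyadic $J\subseteq[0,T)$,
$$\Big\|\sum_{s\in J}B_s\Big\|\le f(C)\sqrt{|J|Q_j}\le t^2\sqrt{|J|/T}.$$
By Lemma 5 with $\sigma=t$, the function $W(z)=\prod_s\exp(zB_s/t)$ stays within $2t$ of $I$ on the unit disc. Lemma 6 thus replaces $\exp\iota_{ab}(C)$ by a product of $O(T)$ matrices $\exp(uB_s)$ with $|u|\le1$.

We next realize each $\exp(uB_s)$. Let $c$ be the third block, and put
$$X=\iota_{ac}(P_{sQ_j}),\qquad Z=\frac{uC_s}{2\sin\phi_j},\qquad Y=\iota_{cb}(Z).$$
Since $2\sin\phi_j\ge\phi_j$, we have $f(Z)\le t^2\rho_j$ and hence $\|Y\|\le t^2$. Consider
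$$W(z)=e^{\phi_jX}e^{zY/t}e^{-2\phi_jX}e^{-zY/t}e^{\phi_jX}.$$
On the unit disc, $\|W-I\|\le e^{2t}-1$, and (1) gives $W'(0)=uB_s/t$. Lemma 6 replaces $\exp(uB_s)$ by $O(1)$ matrices $e^{vY}$ with $|v|\le1$ and $O(1)$ matrices $e^{\pm\phi_jX}$.

The induction hypothesis covers $e^{vY}$. Since $X$ has eigenvalues $0$ and $\pm i$, we have the exact formula
$$e^{\pm\phi_jX}=\Phi\big(\pm\tan(\phi_j/M)X\big)^M,\qquad M=\lceil\phi_j/\arctan\tau\rceil=O(1+hq^j/\tau).$$
The factor counts $N_j$ and the errors $\epsilon_j$ therefore satisfy
$$N_{j+1}=O\big(T(N_j+1+hq^j/\tau)\big),\qquad\epsilon_{j+1}=O\big(T(\epsilon_j+d^{-30})\big).$$
Since $q^j=Q_j/q$ and $D=O(1)$, both bounds follow. The pattern of the run does not depend on $C$, and each factor is constant or linear in $C$. ∎

**Choice of parameters.** Let $q$ be the largest power of two with $q\le p/\log^3d$. Then $d^{\delta/2}\le q<n^2$, and the digit support has dimension at most $p$. Let $h=\tau_*(n,q)$, and let $k$ be the least integer with $hq^k\ge1$. As in Appendix B.3, $k=O(1)$.

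By (2), $\rho_j\ge1/n$ for all $j$, with equality for $j\ge k$. The hypothesis of Lemma 9 thus holds for $j\ge k$. For $j<k$, it follows from
$$\rho_j\sqrt{Q_j}\le h\prod_{i<j}hq^{i+1/2}\le1.$$
Comparing the $k$-th terms of (3) for $(n,q)$ and $(d,p)$ gives $h\le\tau_*(d,p)\log^{O(1)}d$. Lemma 9 with $j=D$ now yields the following statement in every frame.

> (∗) If $f(C)\le t^2/n$, then $\exp\iota_{ab}(C)$ is within $O(d^{-28})$ of the output of a $\tau$-run that has $N_*\log^{O(1)}d$ factors and depends continuously on $C$.

**Arbitrary blocks.** Let $\|C\|\le1$, and write $C=UC'$ by Lemma 8. By (1),
$$\exp\iota_{13}(C)=V\exp\big(\iota_{23}(C')\big)V^{-1},\qquad V=\exp\big(\tfrac\pi2\iota_{12}(U)\big).$$
Each of the three matrices on the right is the $\lceil2\lambda t^{-2}\rceil$-th power of a matrix covered by (∗). So $O(\lambda t^{-2})$ uses of (∗) approximate $\exp\iota_{13}(C)$.

**Arbitrary rotations.** Sort the entries of $A\in{\rm Skew}(d)$ by the first bit at which their row and column indices differ. For a given position, the entries with row bit $0$ and column bit $1$ form a direct sum of submatrices of $A$, which has norm at most $\|A\|$. Splitting it along the parts of Section 4 gives
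$$A=A_1+\dots+A_g,$$
where $A_i=\iota_{13}(C_i)$ in the $i$-th frame, $C_i$ is linear in $A$, and $\|C_i\|\le\|A\|$.

Write the target rotation as $R=e^A$ with $\|A\|\le\pi$, and let $M=\lceil t^{-2}\rceil$. The function $W(z)=\prod_i\exp(zA_i/(tM))$ satisfies $\|W-I\|\le e^{\pi gt}-1\le1/2$. Lemma 6 replaces $e^{A/M}$ by $O(g)$ matrices of the kind treated in the previous step. Taking the $M$-th power, we approximate $R$ with $O(g\lambda t^{-4})$ uses of (∗). This run has $d^{\delta/2}N_*\log^{O(1)}d$ factors, and its output $\widehat R$ satisfies $\|\widehat R-R\|=O(d^{-27})$.

**Exactness.** Let $\eta=d^{-10}$ and $\|A\|\le\eta$. Then $f(C_i)\le\eta\le t^2/n$, so (∗) applies directly to each $e^{A_i}$. Let $\Psi(A)$ be the product of these $g$ outputs. The map $\Psi$ is continuous, and
$$\|\log\Psi(A)-A\|=O(g^2\eta^2+gd^{-28})\le\eta/2.$$
The matrix $A^*=\log(\widehat R^{-1}R)$ has norm at most $\eta/2$. Hence $A\mapsto A^*+A-\log\Psi(A)$ maps the ball of radius $\eta$ in ${\rm Skew}(d)$ into itself. By Brouwer's theorem, it has a fixed point $A$, and then $R=\widehat R\,\Psi(A)$.

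**Drift exactly $\tau$.** Each factor $S$ acts on the three blocks of one frame, and the matrix $E$ of that frame acts on other coordinates. Therefore $\Phi(S)=\Phi(S+\tau E)\Phi(-\tau E)$, and both new factors have norm exactly $\tau$. This replacement doubles the count, which remains below $d^\delta N_*$. ∎

### B.5 Proof of Theorem 2(ii)

Let $n$ be the largest power of two with $n\le H^{1-\delta/2}$, and let $d=4n\le H$. Use one frame with $q=n$. Then $D=1$, and the support has dimension at most $6n$.

Let $\theta=\arcsin(4\epsilon)\le1$ and $h=\tau=\sqrt\theta\,n^{-1/4}$. We have $\rho_0\sqrt{Q_0}=h$ and $\rho_1=\theta/n$, so Lemma 9 applies. By Lemma 8, the matrices $U\in\mathcal O(n)$ with $f(U)\le\lambda/n$ have measure at least $1/2$. For each of them, $\lceil\lambda t^{-2}\rceil$ uses of Lemma 9 approximate $\exp(\theta\iota_{13}(U))$ within $O(d^{-27})$ by a run of length
$$O(\lambda t^{-2}nh)=O\big(\lambda n^{3/4+\delta/4}\sqrt\epsilon\big)\le H^{3/4}\sqrt\epsilon=L.$$
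The error is at most $\epsilon/2$, because $\epsilon\ge H^{-3/2}\ge d^{-3}$.

Suppose that all these outputs can be approximated within $\epsilon$ using at most $M$ factors, where $1\le M\le n$. By (F4), each of the matrices $\exp(\theta\iota_{13}(U))$ is then within $2\epsilon$ of one of $\exp(O(Mn\log n))$ fixed matrices. Its $(1,3)$ block is $4\epsilon U$, so half of $\mathcal O(n)$ is covered by that many balls of radius $1/2$. By (F3), $M=\Omega(n/\log n)$, which exceeds $H^{1-\delta}$ for large $H$. ∎

### B.6 Proof of Corollary 4

Suppose that every rotation is reached in time $L=d^{-\delta}L_*$. Divide $[0,L]$ into $M$ intervals of length $\tau=L/M$, and use the integrals of the control as factors. The resulting $\tau$-run has error $O(L^2/M)$. For large $M$, every rotation is thus within $1/4$ of the output of a $\tau$-run with $M\le d^{-\delta}N_*$ factors. This contradicts Theorem 3(i).

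Conversely, for $\tau\le\tau_*$, Theorem 3(ii) writes any rotation as the output of a run of length $N\tau\le d^\delta L_*$. Replacing each $\Phi(S_i)$ by $e^{S_i}$ gives a controlled path of that duration and moves the endpoint by $O(N\tau^3)$, which tends to zero with $\tau$. The control set is compact and convex and contains zero, so the set of rotations reachable in time $d^\delta L_*$ is closed by Filippov's theorem. It therefore contains every rotation. ∎
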